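# The price of the Toeplitz constraint in matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** A real $n\times n$ Toeplitz matrix with some diagonals missing can be completed with or without requiring the result to be Toeplitz. We ask how much this requirement can increase the smallest norm of a completion. For the Schatten $p$-norm, $1\le p\le\infty$, and at most $m\ge1$ missing diagonals, we prove that the worst-case ratio is
$$\min\Big\{m^{1/4},\ \sqrt{s/\log s}\Big\},\qquad s=2+\min\{p,\log n\},$$
up to absolute constant factors. For the nuclear norm the ratio never exceeds 40. The upper bounds come from weighted mean values along the diagonals, and the lower bound comes from difference sets. For each fixed $0<p<1$ the worst-case ratio over all patterns grows polynomially in $n$, although our two exponents do not match. For even $n$, there are data with a rank-one completion whose Toeplitz completions all have rank at least $n/2$.

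**Keywords** Toeplitz matrix · Matrix completion · Mean value · Schatten norm · Difference set

**Mathematics Subject Classification (2010)** 15A83 · 15B05 · 15A60 · 47B35

## 1 Introduction

Nuclear norm minimization is the standard convex method for recovering a low-rank matrix from some of its entries [2]. In signal processing the unknown matrix is often Toeplitz or Hankel, and each sample then reveals a whole diagonal or antidiagonal [3]. Let $\Omega$ be the set of observed diagonals, let $M\in\mathbb R^{n\times n}$ be Toeplitz, and let $D=\mathcal P_\Omega(M)$. A *completion* is a real matrix $X$ with $\mathcal P_\Omega(X)=D$. For the Schatten $p$-norm there are two natural problems,
$$\nu_p=\min\{\|X\|_p:\ \mathcal P_\Omega(X)=D\},\tag{1}$$
$$\tau_p=\min\{\|T\|_p:\ \mathcal P_\Omega(T)=D,\ T\text{ Toeplitz}\}.\tag{2}$$

Wang, Li and Wang [12] treat (2) for $p=1$ by inserting a mean value step into the augmented Lagrange multiplier method of [7]. The step replaces each diagonal of the iterate by its mean. They compare the resulting algorithm with solvers for (1), and they show that the step does not increase the Frobenius distance to the Toeplitz solution. This does not control the nuclear norm, which is the quantity being minimized. It is therefore natural to ask how far apart the two problems can be.

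**Definition 1** (Price of the Toeplitz constraint) For $0<p\le\infty$, $n\ge2$ and $m\ge1$, let $\gamma_p(n,m)$ be the supremum of $\tau_p/\nu_p$ over all $\Omega$ that omit at most $m$ diagonals and all $D\ne0$. Put $\gamma_p(n)=\gamma_p(n,2n-1)$.

Earlier work on structured completions gives qualitative answers for particular patterns. Johnson and Rodman [6] and Curto, Hernández and de Oteyza [4] study when a partial Toeplitz or Hankel contraction has a contractive completion with the same structure. Woerdeman [13] proves that, for banded patterns, some completion of minimal rank is Toeplitz.

The closest quantitative results concern linear projections onto semi-infinite Hankel matrices. Peller showed that the mean value is bounded on the Schatten classes exactly for $1<p<\infty$, and that suitably weighted means are bounded on the trace class [8, Chapter 6]. De la Salle [5] showed that the norm of the mean value has order $\sqrt{p^2/(p-1)}$. Brevig and Miheisi [1] showed that no weighted mean is contractive for $1\le p<\infty$, $p\ne2$. By a theorem of Kislyakov, no projection is bounded in the operator norm (see [8]). These results give no lower bound for $\gamma_p$, because a completion may be chosen with knowledge of $\Omega$ and may depend nonlinearly on the data.

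We determine the order of $\gamma_p(n,m)$ uniformly in all three parameters for $1\le p\le\infty$ (Theorem 4). Table 1 lists some consequences, together with our bounds for $p<1$. To our knowledge this ratio has not been estimated before. The nuclear norm bound is a version of Peller's weighted mean for finite matrices, which have two corners instead of one. The main new points are the lower bound, which holds for every Toeplitz completion, and the sharp dependence on the number of missing diagonals.

**Table 1** The price of the Toeplitz constraint

| objective | price |
|---|---|
| nuclear norm | $1.18<\sup_n\gamma_1(n)\le40$ |
| Schatten norm, $2\le p<\infty$ | $\sup_n\gamma_p(n)\asymp\sqrt{p/\log p}$ |
| spectral norm, $n\ge3$ | $\gamma_\infty(n)\asymp\sqrt{\log n/\log(2+\log n)}$ |
| spectral norm, $m$ missing diagonals | $\sup_n\gamma_\infty(n,m)\asymp m^{1/4}$ |
| Schatten quasi-norm, $0<p<1$ | $c_p\,n^{(1/p-1)/4}\le\gamma_p(n)\le40\,n^{1/p-1}$ |

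Section 2 describes two ways of turning a completion into a Toeplitz completion. Section 3 bounds their cost and proves the matching lower bound. Section 4 gives examples for the rank and for $p<1$, and Section 5 concludes.

**Notation.** Rows and columns are numbered from $0$ to $n-1$. We write $\|X\|_p$ for the $\ell^p$ norm of the singular values, so $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. The Euclidean norm of a vector or sequence is $\|u\|$. The symbols $\circ$ and $*$ denote the entrywise product and convolution on $\mathbb Z$, and $J$ is the reversal matrix. Intervals are intervals of integers, $\log$ is the natural logarithm, and $\asymp$ means equality up to absolute constant factors.

Multiplication by $J$ preserves singular values and exchanges Toeplitz and Hankel matrices. **In Sections 2 and 3 we use the Hankel form.** Thus $\Omega\subset[0,2n-2]$ is a set of antidiagonals $i+j=l$, its complement is $\bar\Omega$, and $\mathcal H(h)=(h_{i+j})$. We use the standard bound
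$$\|\mathcal H(h)\|_\infty\le\max_{|z|=1}\Big|\sum_l h_lz^l\Big|.\tag{3}$$

## 2 Algorithms

### 2.1 The mean value step

Let $E(X)$ be obtained by replacing each antidiagonal of $X$ by its mean, as in [12]. It maps completions to Hankel completions. It is also an orthogonal projection, so $\gamma_2(n)=1$.

In other norms it can be expensive. For each $k\ge0$ with $3\cdot2^k\le n$, place a reversal matrix on the rows and columns $[2^k,2^{k+1})$, and call the sum $X$. Then $\|X\|_\infty=1$, while $E(X)$ equals $1/3$ on each antidiagonal $3\cdot2^k-1$. The first row shows that
$$\|E(X)\|_\infty\ge\tfrac13\sqrt{\log_2(n/3)}\qquad(n\ge3).$$
Since $E$ is self-adjoint, duality shows that it can also multiply the nuclear norm by this factor. We therefore change the weights.

### 2.2 Weighted mean values

Fix an integer $Q\ge2$ and put $L_a=Q^a$. Let $\bar a$ be the largest integer with $4L_{\bar a}-3\le n$. Define
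$$I_a=[L_a-1,\,2L_a-2],\qquad \phi_a=L_a^{-1}1_{I_a},\qquad \theta_a=1_{[L_a-1,\infty)}.$$
Let $\rho_a$ be the uniform probability on $\{L_{a+1}-L_a+tL_a:0\le t<Q\}$, so that $\phi_a*\rho_a=\phi_{a+1}$. Given a cut-off $c$, put
$$\psi_a=\theta_a-\rho_a*\theta_{a+1}\quad(0\le a<\bar a),\qquad \psi_{\bar a}=\theta_{\bar a}-1_{[c,\infty)},\qquad w_a=\phi_a*\psi_a .$$
For a matrix $X$ define
$$h^{(a)}_l=\sum_{i+j=l}\phi_a(i)\psi_a(j)X_{ij},\qquad H_a(X)=\mathcal H(h^{(a)}).$$

We use two families of *windows* $b$, each indexed by $0\le a\le\bar a$, one for each corner of the matrix.

- In the first family, $c=n$, $\ \mathcal M_b(X)=H_a(X)$ and $W_b=\mathcal H(w_a)$.
- In the second family, $c=n+2-3L_{\bar a}$, $\ \mathcal M_b(X)=JH_a(JXJ)J$ and $W_b=J\mathcal H(w_a)J$.

**Algorithm 1** (Weighted mean value)

Step 0: Take a matrix $X$ and an integer $Q\ge2$.

Step 1: Return $\mathcal M^{Q}(X)=\sum_b\mathcal M_b(X)$, the sum being over both families.

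The second algorithm averages only where many antidiagonals are missing, and fills in zeros elsewhere.

**Algorithm 2** (Selective mean value)

Step 0: Take a matrix $X$, a pattern $\Omega$ and a number $m\ge\max\{1,|\bar\Omega|\}$. Set $Q=2$.

Step 1: Call a window $b$ *heavy* if $W_b$ is nonzero on more than $\sqrt m$ missing antidiagonals, and *light* otherwise.

Step 2: Return
$$\Phi(X)=\sum_{b\text{ heavy}}\mathcal M_b(X)+\sum_{b\text{ light}}W_b\circ\mathcal P_\Omega(X).$$

## 3 Sharp bounds

Reflection by $J$ preserves all Schatten norms, so each estimate below is proved for one family and then applies to the other. The upper bounds are proved for complex $X$, which allows us to use complex interpolation in the following form (see [10, Chapter 2]).

Let $\mathcal A_z$ be an entire family of linear maps on $\mathbb C^{n\times n}$, bounded on the strip $x_0\le\operatorname{Re}z\le x_1$. Suppose that $\|\mathcal A_zX\|_{p_k}\le C_k\|X\|_{p_k}$ on the line $\operatorname{Re}z=x_k$, where $k=0,1$ and $1\le p_k\le\infty$. Then, for $0<\vartheta<1$,
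$$\|\mathcal A_{(1-\vartheta)x_0+\vartheta x_1}X\|_p\le C_0^{1-\vartheta}C_1^{\vartheta}\|X\|_p,\qquad \frac1p=\frac{1-\vartheta}{p_0}+\frac{\vartheta}{p_1}.$$
A constant family gives the Riesz–Thorin theorem.

Put $B_a=[L_a-1,5L_{a+1})$. The intervals $I_a$ are pairwise disjoint. Since $L_{a+4}-1\ge5L_{a+1}$, every integer lies in at most four of the $B_a$.

**Lemma 1** *The sequences $\phi_a$ and $\psi_a$ are supported in $[0,n-1]$, and $0\le\psi_a\le1$. Moreover,*
$$\operatorname{supp}\psi_a\subset[L_a-1,4L_{a+1}),\qquad \operatorname{supp}w_a,\ \operatorname{supp}h^{(a)}\subset[2L_a-2,5L_{a+1}).$$
*The matrix $\sum_bW_b$ has all entries equal to one. Both algorithms map every completion to a Hankel completion.*

*Proof* For $a<\bar a$, the sequence $\rho_a*\theta_{a+1}$ is nondecreasing. It vanishes below $2L_{a+1}-L_a-1$ and equals one from $3L_{a+1}-2L_a-1$ on. For $a=\bar a$, both cut-offs satisfy $L_{\bar a}-1\le c\le n<4L_{\bar a+1}$. Together with $4L_{\bar a}-3\le n$ and $2L_a\le L_{a+1}$, this proves the assertions about values and supports.

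Let $U$ be uniformly distributed on $I_{\bar a}$. The sum of the $w_a$ telescopes, and $\phi_0*\theta_0=1_{[0,\infty)}$. Hence
$$\sum_{a=0}^{\bar a}w_a(l)=1-(\phi_{\bar a}*1_{[c,\infty)})(l)=\Pr(U>l-c),\qquad l\ge0 .$$
On antidiagonal $l$ the first family contributes $\Pr(U>l-n)$. The second is evaluated at $2n-2-l$ and contributes
$$\Pr(U>n-4-l+3L_{\bar a})=\Pr(U\le l-n),$$
because $U$ and $3L_{\bar a}-3-U$ have the same distribution. The total is one.

Finally, let $X$ be a completion. Then $\mathcal P_\Omega(X)=D$ is Hankel, so both outputs are Hankel. On an observed antidiagonal $X$ is constant, so $\mathcal M_b(X)$ and $W_b\circ\mathcal P_\Omega(X)$ both agree with $W_b\circ X$ there. Summing over $b$ gives the data. □

Suppose that a matrix $G_a$ is supported on the antidiagonals $[2L_a-2,5L_{a+1})$. We split it as
$$G_a=G_a^r+G_a^c+G_a^0,$$
where $G_a^r$ contains the entries with $i\le L_a-2$, $G_a^c$ those with $j\le L_a-2$, and $G^0_a$ the rest. The three parts are disjoint. The nonzero columns of $G_a^r$ and the nonzero rows of $G_a^c$ lie in $B_a$, and $G_a^0$ is supported in $B_a\times B_a$.

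**Lemma 2** *If the nonzero columns of $F_a$ lie in $B_a$, then*
$$\Big(\sum_aF_a\Big)\Big(\sum_aF_a\Big)^*\preceq4\sum_aF_aF_a^*.\tag{4}$$
*For matrices $G_a$ as above and any set $S$ of indices,*
$$\Big\|\sum_aG_a^0\Big\|_\infty\le4\max_a\|G_a\|_\infty,\qquad \Big\|\sum_{a\in S}G_a\Big\|_\infty\le8\sqrt{|S|}\,\max_a\|G_a\|_\infty.\tag{5}$$

*Proof* Each coordinate of $\sum_aF_a^*u$ is a sum of at most four nonzero terms. The Cauchy–Schwarz inequality gives (4). The first bound in (5) follows from
$$\sum_a\|1_{B_a}u\|\,\|1_{B_a}v\|\le4\|u\|\|v\|.$$
For the second, apply (4) to the $G_a^r$ and to the transposes of the $G_a^c$. Each of these two sums has norm at most $2\sqrt{|S|}\max_a\|G_a\|_\infty$. Adding the first bound finishes the proof. □

**Lemma 3** *Write $H_a=H_a(X)$. Then*

(i) $\sum_aL_a\|h^{(a)}\|^2\le\|X\|_2^2$ *and* $\sum_a\|H_a\|_2^2\le5Q\|X\|_2^2$;

(ii) $\|H_a\|_\infty\le2\sqrt Q\,\|X\|_\infty$ *and* $\|\mathcal H(w_a)\circ X\|_\infty\le2\sqrt Q\,\|X\|_\infty$;

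(iii) $\|H_a^r\|_\infty\le2\|X\|_\infty$;

(iv) *if $Q=2$, then* $\sum_a\|H_a\|_1\le20\|X\|_1$.

*Proof* (i) By the Cauchy–Schwarz inequality, $L_a\|h^{(a)}\|^2$ is at most the sum of $|X_{ij}|^2$ over the rows $i\in I_a$. These sets of rows are disjoint. Each nonzero antidiagonal of $H_a$ has at most $5QL_a$ entries, which gives the second bound.

(ii) By Lemma 1, $\|\phi_a\|\|\psi_a\|\le2\sqrt Q$. The first bound follows from (3) and
$$\sum_lh^{(a)}_lz^l=\sum_{i,j}\big(\phi_a(i)z^i\big)X_{ij}\big(\psi_a(j)z^j\big).$$
For the second, use $w_a(i+j)=\sum_t\phi_a(i+t)\psi_a(j-t)$. For unit vectors $u,v$ it gives
$$|u^*(\mathcal H(w_a)\circ X)v|\le\|X\|_\infty\sum_t\|\phi_a(\cdot+t)u\|\,\|\psi_a(\cdot-t)v\|\le\|X\|_\infty\|\phi_a\|\|\psi_a\|.$$

(iii) Let $Y=\operatorname{diag}(\phi_a)X\operatorname{diag}(\psi_a)$, extended by zero outside its index range. Then $H_a=\sum_tY^{(t)}$, where $Y^{(t)}_{ij}=Y_{i+t,j-t}$. Each $Y^{(t)}$ is a submatrix of $Y$ padded with zeros. Only the shifts $1\le t\le2L_a-2$ contribute to the rows $i\le L_a-2$, and $\|Y\|_\infty\le\|X\|_\infty/L_a$.

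(iv) By the singular value decomposition, we may assume that $X=uv^T$ with unit vectors $u,v$. The matrix $Y^{(t)}$ vanishes unless $-4L_{a+1}<t\le2L_a-2$, so there are at most $10L_a$ nonzero terms. Therefore
$$\sum_a\|H_a\|_1\le10\sum_a\|1_{I_a}u\|\,\|1_{B_a}v\|\le20.\qquad\square$$

The next proof interpolates with power weights on the rows, a device used by Peller [8] and de la Salle [5].

**Theorem 1** *For every $X$ we have $\|\mathcal M^2(X)\|_1\le40\|X\|_1$. For $Q\ge2$ and $2\le p\le\infty$,*
$$\|\mathcal M^Q(X)\|_p\le16\big(\sqrt Q+\sqrt\kappa\big)\|X\|_p,\qquad \kappa=1+\frac{\min\{p,\log n\}}{\log Q}.$$

*Proof* The first assertion is Lemma 3(iv), applied to both families.

For the second, each $H_a$ is symmetric, so one family contributes $R+R^T+H^0$, where $R=\sum_aH_a^r$ and $H^0=\sum_aH_a^0$. Lemmas 2 and 3 give
$$\|H^0\|_\infty\le8\sqrt Q\,\|X\|_\infty,\qquad \|H^0\|_2^2\le4\sum_a\|H_a\|_2^2\le20Q\|X\|_2^2 .$$
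By interpolation, $\|H^0\|_p\le8\sqrt Q\|X\|_p$. It remains to prove that $\|R\|_p\le4\sqrt\kappa\,\|X\|_p$.

Let $\Delta_a(z)$ be the diagonal matrix whose $i$th entry is $(L_a/(i+1))^z$ for $i\le L_a-2$ and zero otherwise. Put $R(z)=\sum_a\Delta_a(z)H_a^r$, so that $R(0)=R$.

Every row of $H_a$ has norm at most $\|h^{(a)}\|$. For $\operatorname{Re}z\le1/4$, (4) and Lemma 3(i) therefore give
$$\|R(z)\|_2^2\le4\sum_a\|h^{(a)}\|^2\sum_{k=1}^{L_a}\sqrt{L_a/k}\le8\|X\|_2^2.\tag{6}$$
For $\operatorname{Re}z=-\varepsilon\le0$, (4) and Lemma 3(iii) give
$$R(z)R(z)^*\preceq16\|X\|_\infty^2\sum_a\Delta_a(-2\varepsilon).$$
The $i$th diagonal entry of the last sum is
$$\sum_{a:\,L_a>i+1}\Big(\frac{i+1}{L_a}\Big)^{2\varepsilon}.$$
It is at most $\bar a\le\log n/\log Q$. If $\varepsilon>0$, it is also at most $(1-Q^{-2\varepsilon})^{-1}\le1+(2\varepsilon\log Q)^{-1}$.

For $p=\infty$ take $\varepsilon=0$, and for $p=2$ use (6). For $2<p<\infty$ take $\varepsilon=1/(2p-4)$. Then $\|R(z)\|_\infty\le4\sqrt\kappa\|X\|_\infty$ on the line $\operatorname{Re}z=-\varepsilon$. Interpolating with (6) on the line $\operatorname{Re}z=1/4$, with $\vartheta=2/p$, gives the required bound at $z=0$. □

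**Theorem 2** *For $2\le p\le\infty$, Algorithm 2 satisfies $\|\Phi(X)\|_p\le200\,m^{1/4}\|X\|_p$.*

*Proof* The map $\Phi$ is linear, so it suffices to treat $p=2$ and $p=\infty$.

For $p=2$, the heavy windows of one family contribute at most $\sqrt{40}\,\|X\|_2$, by (4) and Lemma 3(i). The light windows together multiply the entries of $X$ by numbers in $[0,1]$. Hence $\|\Phi(X)\|_2\le14\|X\|_2$.

Now let $\|X\|_\infty=1$. By Lemma 1,
$$\Phi(X)=X+\sum_{b\text{ heavy}}\big(\mathcal M_b(X)-W_b\circ X\big)-\sum_{b\text{ light}}\mathcal P_{\bar\Omega}(W_b)\circ X.\tag{7}$$
We estimate the contribution of one family to the two sums.

Each missing antidiagonal meets at most four of its windows, so at most $4\sqrt m$ of them are heavy. By Lemma 3(ii), each heavy term has norm at most $4\sqrt2$. By (5), their sum has norm at most $64\sqrt2\,m^{1/4}$.

The light terms add up to $V\circ X$, where $V$ is a Hankel matrix with entries in $[0,1]$. An interval $[j,2j]$ meets at most five of the intervals $B_a=[2^a-1,10\cdot2^a)$. Indeed, for $j\ge1$ this forces $j/10<2^a\le3j$, and for $j=0$ it forces $a=0$. Thus $V$ has at most $5\sqrt m$ nonzero antidiagonals in $[j,2j]$.

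Let $F$ be the part of $V\circ X$ with $i\le j$. Column $j$ of $F$ lies on the antidiagonals $[j,2j]$, so it has at most $5\sqrt m$ nonzero entries. Every row of $X$ has norm at most one, and hence
$$\|F^*u\|^2\le5\sqrt m\sum_i|u_i|^2\sum_j|X_{ij}|^2\le5\sqrt m\,\|u\|^2 .$$
The part with $i>j$ is treated in the same way after transposition. So $\|V\circ X\|_\infty\le2\sqrt5\,m^{1/4}$.

Substituting both families into (7) gives
$$\|\Phi(X)\|_\infty\le1+(128\sqrt2+4\sqrt5)\,m^{1/4}\le200\,m^{1/4}.\qquad\square$$

We turn to the lower bound. A Hankel matrix of small spectral norm must pass two tests. Its first row must have small Euclidean norm, and its interior submatrices must have small spectral norm. We construct data with two fillings, one for each test. An unstructured completion can use the first filling near the border and the second in the interior. A Hankel completion has to use the same filling in both places.

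We need Singer's theorem [11]. For every prime power $q$ and $N=q^2+q+1$, there is a set $\Lambda\subset\mathbb Z_N$ of size $q+1$ such that every nonzero residue is a difference of two elements of $\Lambda$ in exactly one way. With $\zeta=e^{2\pi\mathrm i/N}$, it follows that
$$\Big|\sum_{\lambda\in\Lambda}\zeta^{\lambda\xi}\Big|^2=q\qquad(\xi\not\equiv0\bmod N).\tag{8}$$

**Theorem 3** *Let $q\ge4$ be a prime power, $K=q+1$, and $n\ge K^{3K}$. There is a partial Hankel matrix of order $n$, with at most $2K^2$ missing antidiagonals, that has the following properties.*

(i) *Some completion $X$ has rank at most $K^{3K}$ and satisfies $\|X\|_\infty\le3K^{3/2}$.*

(ii) *Every Hankel completion $H$ satisfies $\|H\|_\infty\ge K^2/6$.*

*Proof* Take $N=K^2-K+1$ and $\Lambda$ as above. Let
$$\Lambda'=\{k:\ |k|<N,\ k\bmod N\in\Lambda\}.$$
For $|k|<N$ define
$$f_k=1-\frac{|k|}N,\qquad g_k=f_kx_k,\qquad x_k=1-\frac NK1_\Lambda(k\bmod N).$$
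Thus $f_k=g_k$ outside $\Lambda'$, and $|\Lambda'|\le2K$. The values of $f$ in each residue class modulo $N$ add up to one. Consequently,
$$\|f\|^2\le N\le K^2,\qquad\sum_{k\in\Lambda'}f_k^2\le K.\tag{9}$$

Write $x_k=N^{-1}\sum_{\xi\in\mathbb Z_N}\hat x_\xi\zeta^{k\xi}$. Then $\hat x_0=0$, and (8) gives $|\hat x_\xi|=N\sqrt q/K\le K^{3/2}$ for $\xi\ne0$. The Fejér kernel $F(z)=\sum_kf_kz^k$ is nonnegative on the unit circle and satisfies $N^{-1}\sum_\xi F(z\zeta^\xi)=1$. Hence, for $|z|=1$,
$$\Big|\sum_kg_kz^k\Big|=\Big|\frac1N\sum_\xi\hat x_\xi F(z\zeta^\xi)\Big|\le K^{3/2}.\tag{10}$$

Put $d_t=(3N)^t$, and note that $d_K\le K^{3K}\le n$. For $0\le t<K$ and $|k|<N$, consider the antidiagonal
$$l(t,k)=d_t(2N+k).$$
These are distinct, since $Nd_t<l(t,k)<d_{t+1}$. On the antidiagonal $l(t,k)$ set
$$X_{ij}=\begin{cases}f_k,&\min\{i,j\}<d_t,\\ g_k,&\min\{i,j\}\ge d_t,\end{cases}$$
and set all other entries of $X$ equal to zero. Declare the antidiagonals $l(t,k)$ with $k\in\Lambda'$ to be missing. There are at most $2K^2$ of them. The matrix $X$ is constant on every other antidiagonal, and these constants are the data.

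(i) The matrix $X$ is supported in its first $d_K$ rows, which gives the rank bound. Split the part of $X$ belonging to $t$ as $R_t+R_t^T+G_t$, where $R_t$ contains the entries with $i<d_t$.

Row $i$ of $R_t$ has norm $\|f\|$ and is supported in the residue class of $-i$ modulo $d_t$. The rows are therefore orthogonal, and $\|R_t\|_\infty\le K$ by (9). The nonzero columns of $R_t$ lie in the disjoint intervals $[d_t,d_{t+1})$. It follows that $\|\sum_tR_t\|_\infty\le K^{3/2}$.

The matrix $G_t$ is the restriction to $[d_t,d_{t+1})^2$ of the Hankel matrix with symbol $\sum_kg_kz^{l(t,k)}$. The sum $\sum_tG_t$ is block diagonal, so its norm is at most $K^{3/2}$ by (3) and (10). Adding the three bounds proves (i).

(ii) Let $H=\mathcal H(h)$ be a completion and put $\eta=\|H\|_\infty$. All the numbers $h_{l(t,k)}$ occur in the first row of $H$. So for some $t$ the vector $y_k=h_{l(t,k)}$ satisfies $\|y\|\le\eta/\sqrt K$.

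Consider the $N\times N$ submatrix with rows $d_t(1+u)$ and columns $d_t(N+v)$, where $0\le u,v<N$. Its entries are $y_{u+v-N+1}$, and their sum is $N\sum_kf_ky_k$. This sum is at most $N\eta$. Since $y_k=f_k$ outside $\Lambda'$, (9) yields
$$\sum_{k\notin\Lambda'}f_k^2\le\eta+\sum_{k\in\Lambda'}f_k|y_k|\le\eta+\sqrt K\,\|y\|\le2\eta .$$
On the other hand, $\|f\|^2=(2N^2+1)/(3N)$. The left side is therefore at least $2N/3-K$, which is at least $K^2/3$ for $K\ge5$. □

**Theorem 4** *Let $1\le p\le\infty$, $n\ge2$, $m\ge1$ and $s=2+\min\{p,\log n\}$. Then*
$$\gamma_p(n,m)\asymp\min\Big\{m^{1/4},\ \sqrt{s/\log s}\Big\},$$
*with constants independent of $p$, $n$ and $m$. Moreover, $\gamma_1(n)\le40$.*

*Proof* For the upper bounds, apply the algorithms to a minimizer of (1). By Lemma 1, the outputs are structured completions. Theorem 1 gives $\gamma_1(n)\le40$.

For $1\le p\le2$, interpolation between the cases $p=1$ and $p=2$ of Theorem 1 bounds $\mathcal M^2$ by an absolute constant. For $p\ge2$, Theorem 1 with $Q=\lceil\sqrt s\,\rceil$ gives the bound $O(\sqrt{s/\log s})$, and Theorem 2 gives the bound $O(m^{1/4})$.

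For the lower bound, call a number $K=2^u+1$ with integer $u\ge2$ admissible if
$$2K^2\le m\qquad\text{and}\qquad3K\log K\le\min\{p,\log n\}.$$
For admissible $K$, the completion in Theorem 3 satisfies
$$\|X\|_p\le K^{3K/p}\|X\|_\infty\le3eK^{3/2}.$$
Every Hankel completion satisfies $\|H\|_p\ge\|H\|_\infty\ge K^2/6$. Hence $\gamma_p(n,m)\ge\sqrt K/(18e)$.

Choose the largest admissible $K$. The next candidate is less than $2K$ and is not admissible. So either $m<8K^2$ or $s<2+6K\log(2K)$. In both cases the minimum in the theorem is $O(\sqrt K)$. If no $K$ is admissible, that minimum is bounded by an absolute constant, and the trivial bound $\gamma_p(n,m)\ge1$ suffices. □

In particular, the full order of $\gamma_\infty(n)$ is already attained for large $n$ with only $O((\log n/\log\log n)^2)$ missing diagonals.

## 4 Examples

We return to the Toeplitz form $T=(t_{i-j})$. The examples in this section show that the bound for the nuclear norm does not extend to the rank or to the nonconvex Schatten quasi-norms.

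**Example 1** Let $n=2h\ge4$, and observe
$$t_0=1,\qquad t_l=-1\quad(|l|\ge h).$$
Let $v$ consist of $h$ entries $1$ followed by $h$ entries $-1$. Then $vv^T$ is a completion of rank one.

It is the unique minimizer of (1) for $p=1$. Indeed, every completion has $\|X\|_1\ge\operatorname{tr}X=n$, with equality only if $X$ is symmetric and positive semidefinite. In that case $X$ is the Gram matrix of unit vectors $e_0,\dots,e_{n-1}$. The data force $e_j=-e_0$ for $j\ge h$ and $e_i=-e_{n-1}$ for $i<h$, so $X=vv^T$.

In contrast, every Toeplitz completion $T$ has rank at least $n/2$. Adding the all-ones matrix to $T$ gives a Toeplitz matrix that is nonzero on the main diagonal and zero for $|l|\ge h$. Let $d$, with $0\le d<h$, be the largest index of a nonzero diagonal of this matrix. Its rows $[d,n-1]$ and columns $[0,n-1-d]$ form a nonsingular triangular matrix. Hence $\operatorname{rank}T\ge n-d-1\ge h$.

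For $n=4$ the price can be computed. By convexity we may take $t_1=t_{-1}=x$. Splitting into even and odd vectors reduces $T$ to the two blocks
$$\begin{pmatrix}0&x-1\\x-1&1+x\end{pmatrix},\qquad\begin{pmatrix}2&1+x\\1+x&1-x\end{pmatrix}.$$
Therefore
$$\|T\|_1=\sqrt{(1+x)^2+4(1-x)^2}+\max\{|3-x|,\ \sqrt5\,|1+x|\}.$$
The one-sided derivatives of this convex function have opposite signs at $x=\sqrt5-2$. Thus $\tau_1=5-\sqrt5+\sqrt{62-26\sqrt5}>4.72$, whereas $\nu_1=4$. This proves that $\gamma_1(4)>1.18$.

The next construction uses a fourth-moment count of the kind introduced by Rudin [9] for thin sets of integers.

**Theorem 5** *For every $0<p<1$ there is a constant $c_p>0$ such that, for all $n\ge2$,*
$$c_p\,n^{(1/p-1)/4}\le\gamma_p(n)\le40\,n^{1/p-1}.$$

*Proof* The upper bound follows from Theorem 1 and the inequalities $\|T\|_p\le n^{1/p-1}\|T\|_1$ and $\|X\|_1\le\|X\|_p$.

For the lower bound we may assume that $n$ is large. By Bertrand's postulate, there is a prime $q\ge5$ with $(4q)^4\le2n$ and $q\asymp n^{1/4}$. Put
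$$\alpha_u=\sum_{i=1}^4(u^i\bmod q)(4q)^{i-1},\qquad S=\{\alpha_u:0\le u<q\}\subset[0,n/2).$$
Adding four of these numbers in base $4q$ produces no carries. Their sum therefore determines the first four power sums of the indices modulo $q$. By Newton's identities, it determines the multiset of indices. In particular, the nonzero differences $\alpha_u-\alpha_v$ are distinct.

Since $\alpha_u\equiv u\pmod q$, the translates $S+qt$, $t\in\mathbb Z$, partition $\mathbb Z$. At most $2n/q$ of them meet $[0,n-1]$. Set $X_{ij}=1$ if $i$ and $j$ lie in the same translate, and $X_{ij}=0$ otherwise. Then $X$ completes the data
$$t_0=1,\qquad t_l=0\quad(l\notin S-S).$$
Up to a permutation, $X$ is a direct sum of all-ones blocks of order at most $q$. Hence
$$\|X\|_p\le(2n)^{1/p}q^{1-1/p}.\tag{11}$$

Let $T$ be a Toeplitz completion and put $\sigma=\|t\|\ge1$. Every nonzero diagonal has length at least $n/2$, so $\|T\|_2^2\ge n\sigma^2/2$.

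Let $C_{uv}=|t_{\alpha_u-\alpha_v}|$ for $u\ne v$, let $C_{uu}=0$, and put $g(z)=\sum_{u,v}C_{uv}z^{\alpha_u-\alpha_v}$. Then $\|C\|_2\le\sigma$ and $\sum_l|t_l|z^l=1+g(z)$. The entries of $T^TT$ are bounded in modulus by the autocorrelation of $(|t_l|)$. Thus
$$\|T\|_4^4\le n\|1+g\|_{L^4}^4,$$
where the circle carries its normalized measure.

Expanding $\|g\|_{L^4}^4$ gives the sum of $C_{u_1v_1}C_{u_2v_2}C^T_{u_3v_3}C^T_{u_4v_4}$ over the solutions of $\sum_i\alpha_{u_i}=\sum_i\alpha_{v_i}$. In each solution, $(v_i)$ is a permutation of $(u_i)$. For a fixed permutation, the sum factors over its cycles into traces of products of $C$ and $C^T$. A cycle of length one gives zero, and a cycle of length $k\ge2$ gives at most $\|C\|_2^k$. All terms are nonnegative, so $\|g\|_{L^4}^4\le24\sigma^4$. Consequently $\|T\|_4\le4n^{1/4}\sigma$.

Define $\vartheta\in(0,1)$ by $1/2=\vartheta/p+(1-\vartheta)/4$. Hölder's inequality for the singular values gives $\|T\|_2\le\|T\|_p^\vartheta\|T\|_4^{1-\vartheta}$. Our two estimates then imply $\|T\|_p\ge c'_p\,n^{1/p}\sigma\ge c_p'\,n^{1/p}$, with $c_p'>0$ depending only on $p$. Dividing by (11) proves the theorem. □

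## 5 Conclusion

By Theorems 4 and 5, the price of the Toeplitz constraint is bounded independently of the dimension if and only if $1\le p<\infty$. For $1\le p\le\infty$ its order is now known jointly in the norm, the dimension and the number of missing diagonals. For the nuclear norm, the structured and unstructured problems compared in [12] always have comparable optimal values, although their solutions can have very different ranks.

These are worst-case statements about optimal values, and they do not bound the error of recovering a particular matrix. Two questions remain open: the exact value of $\sup_n\gamma_1(n)$, which lies between $1.18$ and $40$, and the exact exponent of $n$ for $0<p<1$.
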